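# NEARLY OPTIMAL COMPLEXITY OF A CONJUGATE GRADIENT METHOD UNDER EVERY WOLFE LINE SEARCH FOR NONCONVEX FUNCTIONS WITH LIPSCHITZ GRADIENT AND HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the choice of the parameter $\beta_k$ alone can make a nonlinear conjugate gradient method faster than steepest descent on nonconvex problems, when nothing is known about the steplengths except the Wolfe conditions. Let the objective be bounded below, with Lipschitz gradient and Hessian. For fixed Wolfe constants and every $\eta>0$, there is a restarted method which, given $\varepsilon$, reaches an iterate with gradient norm at most $\varepsilon$ in $O(\varepsilon^{-7/4-\eta})$ iterations, in any dimension. Its nonzero parameters are within a factor $1\pm\eta$ of the Dai–Yuan parameter, and it has the sufficient descent property for arbitrary steplengths. No choice of parameters gives a dimension-free exponent below $7/4$. The rule for $\beta_k$ comes from an existence argument. A closed formula gives $O(\varepsilon^{-15/8-\eta})$ under the strong Wolfe conditions with $\sigma<1/3$.

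*2020 Mathematics Subject Classification.* 90C26, 90C30, 90C60, 65K05.

*Key words and phrases.* unconstrained optimization, conjugate gradient method, Wolfe line search, descent property, iteration complexity.

## 1. Introduction

This paper asks how efficient a conjugate gradient method with the Wolfe line search can be on general nonconvex functions.

We consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is smooth, and we write $g=\nabla f$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. A conjugate gradient method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.2}$$

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{1.3}$$

Two classical parameters are

$$\beta_{k+1}^{CD}=-\frac{\|g_{k+1}\|^2}{d_k^Tg_k}\ \text{(Fletcher [11])},\qquad \beta_{k+1}^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k}\ \text{(Dai–Yuan [7])}.$$

The steplength $\alpha_k>0$ is usually required to satisfy the Wolfe conditions

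$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\tag{1.4}$$

$$l_k:=\frac{g_{k+1}^Td_k}{g_k^Td_k}\le\sigma,\tag{1.5}$$

where $0<\delta<\sigma<1$. The strong Wolfe conditions replace (1.5) by $|l_k|\le\sigma$.

Much of the theory looks for parameters that give descent directions and global convergence under these conditions; see [7], [12], [13]. Liu and Du [19] proposed the hybrid CDY method, in which

$$\beta_{k+1}=\begin{cases}0,&l_k\ge\sigma,\\ \beta^{CD}_{k+1},&0\le l_k<\sigma,\\ \min\{\beta^{DY}_{k+1},\ \mu\|g_{k+1}\|^2/d_k^Tg_{k+1}\},&l_k<0,\end{cases}\tag{1.6}$$

with $0<\mu\le\sigma$. They proved sufficient descent for any line search and $\liminf\|g_k\|=0$ for the Wolfe line search. Steepest descent has both properties too, so the evidence for the efficiency of such methods has been numerical.

Complexity theory counts the iterations needed to reach $\|g_k\|\le\varepsilon$. Steepest descent has exponent $2$ in $1/\varepsilon$, even if the Hessian is Lipschitz [4]. Chan-Renous-Legoubin and Royer [5] and Neumaier, Kimiaei and Azmi [20] obtained the same order $O(\varepsilon^{-2})$ for restarted conjugate gradient methods. Das Gupta et al. [9] gave strongly convex examples on which two classical formulas do no better than steepest descent. Karimi and Vavasis [16] obtained acceleration on convex functions by switching to accelerated gradient steps. For nonconvex functions with Lipschitz Hessian, accelerated gradient methods reach $O(\varepsilon^{-7/4})$, with a logarithmic factor in [2] and without it in [18]. Those methods prescribe their own steplengths. To our knowledge, no exponent below $2$ has been established on this class for a method (1.2)–(1.3) with the Wolfe line search.

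Our aim is to find the best exponent that a choice of $\beta_k$ can guarantee. We take

$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{d_k^Tg_{k+1}-(h_{k+1}/h_k)\,d_k^Tg_k},\tag{1.7}$$

or $\beta_{k+1}=0$ at a restart. The positive weights $h_k$ depend only on the observed ratios $l_k$. We call this the weighted Dai–Yuan (WDY) method. The nonzero branches of (1.6) have the form (1.7) with $h_{k+1}\ge h_k$. We let the weights move in both directions, so that later steps cancel the effect of earlier line search errors.

For functions that are bounded below and have Lipschitz gradient and Hessian, we prove the following.

- For fixed $\delta,\sigma$ and any $\eta>0$, suitable weights give $\|g_k\|\le\varepsilon$ within $O(\varepsilon^{-7/4-\eta})$ iterations, for every sequence of Wolfe steps (Theorem 6 and its corollary). The method uses $\varepsilon$, but no Lipschitz constants, second derivatives or averaged points.
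- With the same restart scheme, a closed formula gives $O(\varepsilon^{-15/8-\eta})$ for strong Wolfe steps with $\sigma<1/3$.
- Every method (1.2)–(1.3) can need order $\varepsilon^{-7/4}$ iterations in high dimension (Theorem 10). The CDY method, with the constants tested in [19], can need order $\varepsilon^{-2}$ (Theorem 11).

Thus the infimum of the attainable dimension-free exponents is $7/4$. We do not show that it is attained. The main contribution is the upper bound. Theorem 10 modifies the chain of Carmon et al. [3], who proved the exponent $12/7$ for deterministic first-order methods. As far as we know, the exponent $7/4$ for that class is due to Zhou [23], and we claim no novelty for it.

Several tools come from elsewhere. The normalization in Lemma 1 is that of Dai and Yuan [7]. Freezing the Hessian on a ball of radius about $\sqrt\varepsilon$ and splitting its spectrum follows [15], [18]. Aggregating linear lower bounds goes back to conjugate subgradient methods [22]. Lemma 9 uses modified Hamiltonians [14], with a logarithmic Hamiltonian resembling that of [21]. The weights are built from iterated integrals [6], approachability [1] and accessibility [17], in the spirit of high-order noise shaping [10].

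## 2. The descent property

**Assumption (H):**

(1) $f\ge f_{\rm low}$ on $\mathbb R^n$.

(2) $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

(3) $f$ is twice differentiable, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$ for all $x,y\in\mathbb R^n$.

The steps between two restarts form a *cycle*. When we discuss a single cycle, we number its steps from $1$. Fix $\omega\in(0,1)$. A *weight rule* sets $h_1=1$ and determines $h_{k+1}$ from $l_1,\dots,l_k\in[-\omega,\omega]$. Writing $e_k=l_kh_k$, we require a constant $\bar h\ge1$ such that always

$$|e_k|+1/\bar h\le h_{k+1}\le\bar h.\tag{2.1}$$

Given $\varepsilon\in(0,1/3)$ and integers $N\ge2$ and $J\ge1$, put

$$\Lambda=\ln\frac1\varepsilon,\qquad m=\Big\lceil\varepsilon^{-\frac{N+1}{4N}-\frac1J}\Big\rceil,\qquad K=\lceil\Lambda\varepsilon^{-1/J}\rceil,$$

$$s_j=\varepsilon\Lambda^{j-J},\qquad \Delta_j=\varepsilon^{3/2+j/J}\qquad(0\le j\le J).$$

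**WDY method:**

Data: $x_1\in\mathbb R^n$, $\varepsilon$, $N$, $J$ and a weight rule.

Step 1: Set $k=1$ and $j=0$. If $\|g_1\|\le\varepsilon$, stop.

Step 2: Begin a cycle. Set $d_k=-g_k$ and start the weight rule afresh with $h_k=1$.

Step 3: Compute $\alpha_k>0$ by a line search and $x_{k+1}$ by (1.2). If $\|g_{k+1}\|\le\varepsilon$, stop.

Step 4: If $|l_k|>\omega$ or the cycle has $m$ steps, go to Step 5. Otherwise compute $h_{k+1}$, and then $d_{k+1}$ by (1.3) and (1.7). If

$$-g_{k+1}^Td_{k+1}\ge s_j\|d_{k+1}\|,\tag{2.2}$$

increase $k$ by one and go to Step 3. If not, go to Step 5.

Step 5: End the cycle. If it lowered $f$ by at most $\Delta_j$, or if it is the $K$th cycle since $j$ was last set, replace $j$ by $j+1$ modulo $J+1$. Increase $k$ by one and go to Step 2.

Consecutive cycles with the same $j$ form a *stage*, and consecutive stages $0,1,\dots,J$ form a *sweep*. A sweep has at most $(J+1)Km$ steps. Since $s_j\le\varepsilon$, every step taken in stage $j$, including the first step of a cycle, satisfies

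$$-g_k^Td_k\ge s_j\|d_k\|.\tag{2.3}$$

**Lemma 1.** *Let the steplengths be arbitrary. Within a cycle put $e_0=0$, $u_0=0$ and*

$$b_k=\frac{h_k-e_{k-1}}{\|g_k\|^2},\qquad B_k=\sum_{i\le k}b_i,\qquad u_k=-b_kd_k.$$

*For every direction computed, including one rejected by* (2.2),

$$u_k=u_{k-1}+b_kg_k,\qquad g_k^Tu_{k-1}=e_{k-1},\qquad g_k^Tu_k=h_k,\tag{2.4}$$

$$B_k/\bar h\le\|u_k\|^2\le2\bar hB_k.\tag{2.5}$$

*Moreover, the parameter* (1.7) *is positive and $g_k^Td_k\le-\frac12\|g_k\|^2$.*

*Proof.* By (2.1), $b_k>0$. The relations (2.4) are clear for $k=1$. If they hold for $k$, then $g_{k+1}^Tu_k=l_kh_k=e_k$, and the denominator in (1.7) equals $(h_{k+1}-e_k)/b_k$. So $\beta_{k+1}=b_k/b_{k+1}>0$, and (1.3) gives (2.4) for $k+1$.

From (2.4) we get $\|u_k\|^2-\|u_{k-1}\|^2=b_k(h_k+e_{k-1})$, which with (2.1) gives (2.5). Finally, $|e_{k-1}|<h_k$ implies

$$-g_k^Td_k=\frac{h_k}{h_k-e_{k-1}}\|g_k\|^2\ge\frac12\|g_k\|^2.\qquad\square$$

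## 3. Global convergence

Termination needs neither (H)(3) nor any special choice of weights. We use the estimate behind the Zoutendijk condition [24].

**Lemma 2.** *Suppose that* (H)(2) *holds, $g_k^Td_k<0$, and $\alpha_k$ satisfies* (1.4)–(1.5). *Then*

$$f(x_k)-f(x_{k+1})\ge\frac{\delta(1-\sigma)}L\,\frac{(g_k^Td_k)^2}{\|d_k\|^2}.$$

*Proof.* We have $-(1-\sigma)g_k^Td_k\le d_k^Ty_k\le L\alpha_k\|d_k\|^2$. Insert this bound on $\alpha_k$ in (1.4). □

**Theorem 3.** *Suppose that* (H)(1)–(2) *hold. With any weight rule and any Wolfe line search, the WDY method stops after at most*

$$\frac{L(f(x_1)-f_{\rm low})}{\delta(1-\sigma)}\,\Lambda^{2J}\varepsilon^{-2}$$

*iterations.*

*Proof.* By (2.3) and Lemma 2, each step lowers $f$ by at least $\delta(1-\sigma)s_0^2/L$. □

## 4. Weight rules of arbitrary order

This section concerns only the scalars $h_k$ and $l_k$. Let $c(t)$, $t\ge0$, be the sawtooth function that falls with slope $-1$ from $h_1$ to $e_1$, jumps to $h_2$, falls to $e_2$, and so on. Step $k$ lasts for the time $h_k-e_k\in[(1-\omega)/\bar h,\,2\bar h]$.

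Take noncommuting letters $Z_0,\dots,Z_{N-1}$, and give $Z_j$ the degree $j+1$. Let $\mathcal A$ be the algebra of real polynomials in these letters, with all words of degree greater than $N$ set to zero. It is finite-dimensional, and we fix a norm on it. Let $\mathfrak g\subset\mathcal A$ be the Lie algebra generated by the letters, and let $G=\exp\mathfrak g$ be the corresponding nilpotent Lie group.

The *signature* [6] of a time interval $I$ is

$$S=1+\sum_{r\ge1}\ \sum_{j_1,\dots,j_r}Z_{j_1}\cdots Z_{j_r}\int_{t_1<\dots<t_r,\ t_i\in I}c(t_1)^{j_1}\cdots c(t_r)^{j_r}\,dt_1\cdots dt_r.$$

It is the final value of the solution of $\dot S=S\sum_jc(t)^jZ_j$ that starts at $1$. Hence $S\in G$, and the signatures of consecutive intervals multiply.

**Definition.** A weight rule has *order $N$* if there are a constant $C_0$ and an element $Y\in\mathfrak g$ with positive $Z_0$-coefficient such that the following holds. For every sequence $l_k\in[-\omega,\omega]$, the steps can be divided into consecutive *periods* of between $1$ and $C_0$ steps, so that for each $i$ the first $i$ periods together have the signature

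$$\exp(iY)\,W_i,\qquad\text{with }\|W_i\|\le C_0.\tag{4.1}$$

Under such a rule, the sawtooth behaves like a periodic function up to degree $N$, whatever the line search does.

**Lemma 4.** *If $\omega<1/3$, then $h_{k+1}=1-e_k$ is a weight rule of order $2$. For this rule,* (1.7) *becomes*

$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{2d_k^Ty_k-\|g_k\|^2}.\tag{4.2}$$

*Proof.* By induction, $0<h_k\le1/(1-\omega)$ and $|e_k|\le\omega/(1-\omega)<1/2$. This gives (2.1). By Lemma 1,

$$b_k(2d_k^Ty_k-\|g_k\|^2)=2(h_k-e_k)-(h_k-e_{k-1})=h_{k+1}-e_k,$$

which proves (4.2).

For $N=2$, the first $k$ steps have the signature $\exp(tZ_0+t'Z_1)$, where $t=\sum_{i\le k}(h_i-e_i)$ and $t'=\frac12\sum_{i\le k}(h_i^2-e_i^2)$. Since $h_{i+1}^2-h_{i+1}=e_i^2-e_i$, the difference $2t'-t$ telescopes to $e_k-e_k^2$ and is bounded. Each step lasts less than $2$. End the $i$th period with the first step after which $t\ge2i$. Then (4.1) holds with $Y=2Z_0+Z_1$. □

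The denominator in (4.2) is $\lambda\|g_k\|^2+(1-\lambda)d_k^Ty_k$ with $\lambda=-1$. For $0\le\lambda\le1$, these denominators define a family of Dai and Yuan; see [8].

**Lemma 5.** *For every $N\ge2$, $\omega\in(0,1)$ and $\theta\in(1,1/\omega)$, there is a weight rule of order $N$ with $h_{k+1}/h_k\in\{\theta^{-1},1,\theta\}$.*

*Proof.* The weights will lie in a finite set $\{1,\theta,\dots,\theta^{i_0}\}$. Then (2.1) follows from $\theta^{-1}>\omega$. Put

$$\Gamma(t)=\int_0^t\big(1,c(t'),\dots,c(t')^{N-1}\big)\,dt'\in\mathbb R^N.$$

We divide the construction into three parts.

(i) *Following a straight line.* Identify $\varphi\in\mathbb R^N$ with the polynomial $\varphi(c)=\sum_{j<N}\varphi_jc^j$, and let

$$V(\varphi,h)=\min_{|l|\le\omega}\int_{lh}^h\varphi(c)\,dc.$$

A step with weight $h$ increases $\varphi^T\Gamma$ by at least $V(\varphi,h)$.

Let $\mathcal P$ be the compact set of unit vectors $\varphi$ such that $V(\varphi,\theta^i)\le0$ for all integers $i\ge0$. It contains the constant polynomial $-1$. If $\varphi$ has a positive leading coefficient, then $V(\varphi,h)>0$ for large $h$, because $\omega<1$. So every member of $\mathcal P$ has a negative leading coefficient, and no convex combination of members is zero. By strict separation, the open cone

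$$U=\{v\in\mathbb R^N:\ \varphi^Tv<0\text{ for all }\varphi\in\mathcal P\}$$

is nonempty. Its members have $v_0>0$. Choose a basis $\mathcal V\subset U$ of $\mathbb R^N$ whose members have $v_0=1$.

Let $v\in\mathcal V$. No unit vector $\varphi\perp v$ lies in $\mathcal P$. By compactness there are $i_0$ and $\kappa>0$ such that each such $\varphi$ has an index $i\le i_0$ with $V(\varphi,\theta^i)\ge\kappa$. Define a *block* for $\varphi$ as follows. Raise the weight from $1$ to $\theta^i$ by factors $\theta$, keep it there for $q$ steps, and lower it to $1$ in the same way. For a sufficiently large fixed $q$, the block increases $\varphi^T\Gamma$ by at least $1$, whatever the ratios $l_k$ are. During a block, $\Gamma$ moves by at most a constant $C_1$.

To *follow* $v$, we run blocks one after another. Let $\xi$ be the component orthogonal to $v$ of the increment of $\Gamma$ since we began to follow $v$. Use the block for $\varphi=-\xi/\|\xi\|$, or any block if $\xi=0$. Then

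$$\|\xi_{\rm new}\|^2\le\|\xi\|^2-2\|\xi\|+C_1^2,$$

so $\xi$ stays bounded. The zeroth coordinate of $\Gamma$ is time. Hence, after time $t$, the increment of $\Gamma$ is $tv+O(1)$, uniformly in $t$ and in the ratios.

For $T>0$, write $S\mapsto S^{[T]}$ for the automorphism of $\mathcal A$ that multiplies each letter by $T$. It preserves $\mathfrak g$ and $G$. Put $Z(v)=\sum_jv_jZ_j$. Follow $v$ until the time $Tt$ has elapsed, and finish the current block. The signature $S$ of this interval satisfies

$$S^{[1/T]}=\exp(tZ(v))+O(1/T),\tag{4.3}$$

uniformly for $t$ in a compact subset of $(0,\infty)$. Indeed, after time and $\Gamma$ are divided by $T$, the path has bounded speed and stays within $O(1/T)$ of the straight path with velocity $v$. Integration by parts and induction on the length of a word give the same error for each iterated integral.

(ii) *A reference polygon.* The left-invariant vector fields $Z(v)$, $v\in\mathcal V$, generate $\mathfrak g$. Let $d=\dim G$. There are $v^1,\dots,v^d\in\mathcal V$ such that the map

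$$E(t_1,\dots,t_d)=\exp(t_1Z(v^1))\cdots\exp(t_dZ(v^d))$$

has rank $d$ at some $t^*\in(0,\infty)^d$. We recall Krener's argument [17]. Suppose that a product with $r<d$ factors has rank $r$ at some positive times. Its local image is an $r$-dimensional submanifold. The fields $Z(v)$ cannot all be tangent to it everywhere, since then their brackets would be tangent too. At a point where one field is not tangent, append that field with a small positive time. This raises the rank to $r+1$.

Put $\gamma=E(t^*)$. By the inverse function theorem, there is a compact neighborhood $\mathcal W$ of $1$ in $G$ such that

$$W^{-1}\gamma=E(t(W))\qquad(W\in\mathcal W),$$

where $t(W)$ lies in a compact subset of $(0,\infty)^d$.

(iii) *The rule.* The rule stores an element $W\in\mathcal W$, initially $1$. In one period it follows $v^1,\dots,v^d$ in turn, for the times $Tt_1(W),\dots,Tt_d(W)$. By (4.3), the signature $S$ of the period satisfies $S^{[1/T]}=W^{-1}\gamma+O(1/T)$. The rule then replaces $W$ by

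$$\gamma^{-1}WS^{[1/T]}=1+O(1/T).$$

Fix $T$ so large that this element of $G$ always lies in $\mathcal W$. The periods have a bounded number of steps. By induction, the first $i$ periods have the signature $(\gamma^iW)^{[T]}$, with the current $W$. This is (4.1) with $Y=\log\gamma^{[T]}$, whose $Z_0$-coefficient is $T\sum_rt_r^*>0$. □

## 5. Iteration complexity

**Theorem 6.** *Suppose that Assumption* (H) *holds and that the weight rule has order $N$. Suppose either that the steps satisfy the Wolfe conditions and $\omega>\max\{\sigma,1-2\delta\}$, or that they satisfy the strong Wolfe conditions and $\omega\ge\sigma$. There is $\varepsilon_0>0$, depending only on $L,M,\delta,\sigma,\omega,N,J$ and the rule, such that for $\varepsilon\le\varepsilon_0$ the WDY method stops after at most*

$$\big(1+f(x_1)-f_{\rm low}\big)\,\varepsilon^{-\frac74-\frac1{4N}-\frac3J}$$

*iterations.*

Put $s=s_0$ and $P=\lceil\log_2(1/s)\rceil+2$. We will obtain a contradiction from the following hypothesis:

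$$P\text{ consecutive sweeps are completed without stopping, and together they lower }f\text{ by at most }\nu s^{3/2}.\tag{5.1}$$

Below, $C$ and the constants in $O(\cdot)$ depend only on the quantities listed in the theorem, and not on $n$, $\nu$ or $\varepsilon$. We first take the constant $\nu\in(0,1)$ sufficiently small, and then $\varepsilon$ sufficiently small. Lemmas 7–9 are stated under (5.1) and this convention.

Write $x_{k+1}=x_k-a_ku_k$, where $a_k=\alpha_k/b_k$. By (1.4), (2.3) and (2.4), a step of stage $j$ satisfies

$$f(x_k)-f(x_{k+1})\ge\delta a_kh_k\ge\delta s_j\|x_{k+1}-x_k\|,\qquad\|u_k\|\le\bar h/s.\tag{5.2}$$

Let $R$ be the total length of the steps in the $P$ sweeps. Summing over these steps gives

$$\sum a_k\le C\nu s^{3/2},\qquad R\le C\nu s^{1/2}.\tag{5.3}$$

Let $A$ be the Hessian at the first point of these sweeps. It may be indefinite. Define $r_k$ by

$$g_{k+1}=g_k-a_kAu_k+r_k.\tag{5.4}$$

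Then $\|r_k\|\le MRa_k\|u_k\|$, and so

$$\sum\|r_k\|\le C\nu^2s,\qquad\sum\|r_k\|\,\|u_k\|\le C\nu^2,\qquad\sum\frac{\|r_k\|^2}{a_k}\le C\nu^3s^{1/2}.\tag{5.5}$$

By the trapezoidal rule, $f(x_k)-f(x_{k+1})$ differs from $\frac12a_kh_k(1+l_k)$ by at most

$$M\|x_{k+1}-x_k\|^3\le MR^2a_k\|u_k\|\le C\nu^2a_k.$$

Thus (1.4) gives $l_k\ge2\delta-1-C\nu^2$. In both cases of the theorem, therefore, $|l_k|\le\omega$ throughout the $P$ sweeps.

Put $\pi_k=u_k^TAu_k$. Multiplying (5.4) by $u_k$ gives

$$a_k\pi_k=h_k-e_k+r_k^Tu_k,\qquad\text{and hence}\qquad 1/C\le a_k\pi_k\le C.\tag{5.6}$$

We first control the negative curvature. Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $A$ with negative eigenvalues. The matrix $A_-=-A\Pi$ is positive semidefinite. Put

$$\rho_k=\big(\|\Pi g_k\|^2+s^2\big)^{1/2}.$$

**Lemma 7.** *There are a number $\rho$ and one of the $P$ sweeps such that $\rho/2\le\rho_k\le4\rho$ at all points of that sweep, including its endpoint.*

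*Proof.* In each cycle $g_1^TA_-u_1\ge0$. By (2.4) and (5.4),

$$\begin{aligned}g_{k+1}^TA_-u_{k+1}&\ge g_k^TA_-u_k+a_k\|A_-u_k\|^2+r_k^TA_-u_k\\&\ge g_k^TA_-u_k-\frac{\|r_k\|^2}{4a_k}.\end{aligned}$$

So $g_k^TA_-u_k\ge-C\nu^3s^{1/2}$ at every step. Since $\Pi g_{k+1}=\Pi g_k+a_kA_-u_k+\Pi r_k$ and $\rho_k\ge s$, we get

$$\rho_{k+1}\ge\big(\rho_k^2-C\nu^3s^{1/2}a_k\big)^{1/2}-\|r_k\|\ge\rho_k-C\nu^3s^{-1/2}a_k-\|r_k\|.$$

By (5.3) and (5.5), the subtracted terms sum to at most $s/2$. Hence every later value of $\rho_k$ is at least half of every earlier value.

Each sweep begins with a steepest descent step. By Lemma 2 and (5.1), $\|g_k\|^2\le C\nu s^{3/2}$ there, so $s\le\rho_k\le1$. As $2^{P-1}s>1$, there are two consecutive sweeps whose initial values $\rho$ and $\rho'$ satisfy $\rho'\le2\rho$. The first of them has the required property. □

From now on we work in the sweep given by Lemma 7.

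**Lemma 8.** *If $\rho\ge4s$, then $\rho^2B_k\le C$ for every direction computed in a cycle of this sweep, including a rejected one. Whatever the value of $\rho$, every step taken in this sweep satisfies*

$$\|Au_k\|^2\le C\pi_k.\tag{5.7}$$

*Proof.* Within a cycle put $\zeta_k=g_k^T\Pi u_k$ and $\zeta_k'=g_{k+1}^T\Pi u_k$, so that $\zeta_0'=0$. Then

$$\zeta_k=\zeta_{k-1}'+b_k\|\Pi g_k\|^2,\qquad\zeta_k'=\zeta_k+a_ku_k^TA_-u_k+r_k^T\Pi u_k.\tag{5.8}$$

Suppose that $\rho\ge4s$. Then $\|\Pi g_k\|^2\ge\rho^2/8$. By (5.5) and (5.8), both $\zeta_k$ and $\zeta_k'$ are at least $\rho^2B_k/8-1$. Hence

$$2\bar hB_k\ge\|\Pi u_k\|^2=\sum_{i\le k}b_i(\zeta_{i-1}'+\zeta_i)\ge\frac{\rho^2}8B_k^2-2B_k,$$

which proves the first claim.

It follows that $\rho\|u_k\|\le C$ for every step taken. We use (2.5) if $\rho\ge4s$, and (5.2) otherwise. Thus $|\zeta_k|+|\zeta_k'|\le8\rho\|u_k\|\le C$. Now (5.8) and (5.6) give $u_k^TA_-u_k\le C/a_k\le C\pi_k$. Therefore

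$$\|Au_k\|^2\le L(\pi_k+2u_k^TA_-u_k)\le C\pi_k.\qquad\square$$

Put $Q_k=\|g_k\|^2\pi_k$. By (5.2) and (5.6), step $k$ lowers $f$ by at least $\|g_k\|^2/(CQ_k)$. The next lemma, which is the only place where the order of the rule is used, shows that $Q_k$ grows slowly.

**Lemma 9.** *Every step taken in this sweep satisfies $Q_k\le Cm^{2/(N+1)}$.*

*Proof.* Fix a cycle. We divide the proof into four parts.

(i) *Growth in one step.* We have $Q_1\le L$. By (2.4) and (5.4)–(5.7),

$$\|g_{k+1}\|\le2\|g_k\|+C\pi_k^{-1/2},\qquad\pi_{k+1}\le C\big(\pi_k+\|g_{k+1}\|^{-2}\big).$$

Hence

$$Q_{k+1}\le C(Q_k+1).\tag{5.9}$$

Let $Q_*$ be the larger of $m^{2/(N+1)}$ and a sufficiently large constant. Call step $k$ *high* if $Q_k>Q_*$.

(ii) *Hamiltonian form of a high step.* In the rest of this proof, $g$ and $w$ are vector variables. For $0\le t\le h_k-e_k$, put

$$c=h_k-t,\qquad g=g_k-t\,\frac{Au_k}{\pi_k},\qquad w=u_k-\frac{c\,g}{\|g\|^2}.$$

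Define

$$\mathcal H(g,w;c)=\frac12\ln\Big[\|g\|^2\Big(w+\frac{cg}{\|g\|^2}\Big)^TA\Big(w+\frac{cg}{\|g\|^2}\Big)\Big].$$

Direct differentiation gives

$$\dot g=-\frac{Au_k}{\pi_k}=-\nabla_w\mathcal H,\qquad\dot w=\frac g{\|g\|^2}+c\Big(\frac I{\|g\|^2}-\frac{2gg^T}{\|g\|^4}\Big)\frac{Au_k}{\pi_k}=\nabla_g\mathcal H.$$

So a smooth function $F(g,w)$ satisfies $\dot F=\{F,\mathcal H\}$, where

$$\{F,F'\}=\nabla_wF^T\nabla_gF'-\nabla_gF^T\nabla_wF'.$$

At the end of this motion $c=e_k$. By (5.4) and (5.6), the final value $g'$ of $g$ satisfies

$$g_{k+1}-g'=r_k-(r_k^Tu_k)Au_k/\pi_k.$$

Put $\tau_k=\|r_k\|/s$. Then $\sum\tau_k\le C\nu^2$. By (5.2) and (5.7), $\|g_{k+1}-g'\|\le C\tau_k\|g_k\|$.

We now make a *correction*, which takes no time. We move $g$ along the segment from $g'$ to $g_{k+1}$, keeping $w=u_k-e_kg/\|g\|^2$. By (2.4), the resulting pair is the initial pair of step $k+1$. Consecutive high steps thus define a path $z(t)=(g,w)$, driven by the sawtooth $c(t)$ of Section 4, with small jumps.

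By (5.7), $g$ moves by $O(\|g_k\|Q_k^{-1/2})$ before the correction. So $\|g-g_k\|\le\frac12\|g_k\|$ throughout the step and its correction, and $\|w-u_k\|\le C(\pi_k/Q_k)^{1/2}$. With (5.7), this gives

$$\tfrac12\pi_k\le w^TAw\le2\pi_k,\qquad\|Aw\|^2\le C\pi_k.\tag{5.10}$$

(iii) *Expansion over a period.* On the open set where $g\ne0$ and $w^TAw>0$, put

$$\hat g=\frac g{\|g\|},\qquad\hat w=\frac w{(w^TAw)^{1/2}},\qquad\vartheta=\frac1{\|g\|(w^TAw)^{1/2}},\qquad\mathcal H_0=-\ln\vartheta.$$

Let $\mathcal F_r$ consist of the functions that are $\vartheta^r$ times a polynomial in $\vartheta$ and in the quantities

$$\hat g^TA^i\hat g,\qquad\hat g^TA^i\hat w,\qquad\hat w^TA^{i+1}\hat w\qquad(i\ge1).\tag{5.11}$$

On a high step, $\vartheta$ is within a constant factor of $Q_k^{-1/2}$, and each quantity (5.11) is bounded by (5.10). So a fixed member of $\mathcal F_r$ is $O(Q_*^{-r/2})$ there.

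Let $F\in\mathcal F_r$, or let $F=\mathcal H_0$ and $r=0$. Differentiation shows two facts.

- $\|g\|\nabla_gF$ is a combination of $\hat g$, $A^i\hat g$ and $A^i\hat w$ with $i\ge1$, with coefficients in $\mathcal F_r$.
- $(w^TAw)^{1/2}\nabla_wF$ is a combination of $A^i\hat g$ and $A^i\hat w$ with $i\ge1$, with coefficients in $\mathcal F_r$.

Consequently the correction at step $k$ changes $F$ by $O(\tau_k)$. Also, the bracket of two such functions with indices $r$ and $r'$ lies in $\mathcal F_{r+r'+1}$.

We have

$$\mathcal H=\mathcal H_0+\tfrac12\ln\big(1+2c\vartheta\,\hat g^TA\hat w+c^2\vartheta^2\,\hat g^TA\hat g\big)=\sum_{j\ge0}c^j\mathcal H_j,$$

with $\mathcal H_j\in\mathcal F_j$ for $j\ge1$. Define the operators $X_jF=\{F,\mathcal H_j\}$. Then $X_j$ raises the index by $j+1$, which is the degree of $Z_j$. Since $c$ is bounded and $\vartheta$ is small, Taylor expansion gives

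$$\{F,\mathcal H\}=\sum_{j<N}c^jX_jF+O(\vartheta^{N+1})\qquad(F\in\mathcal F_0+\mathbb R\mathcal H_0).$$

Consider a period $[t_-,t_+]$ consisting of high steps. Its duration is bounded. Put $\mathcal E=Q_*^{-(N+1)/2}+\sum\tau_k$, with the sum over the period. For $t$ in the period,

$$F(z(t))=F(z(t_-))+\sum_{j<N}\int_{t_-}^tc(t')^j\,(X_jF)(z(t'))\,dt'+O(\mathcal E).$$

Substitute this formula into its own integrands until all remaining words have degree greater than $N$. Those words contribute $O(\mathcal E)$. We obtain

$$F(z(t_+))=(\Phi(S)F)(z(t_-))+O(\mathcal E).\tag{5.12}$$

Here $S$ is the signature of the period, and $\Phi$ is the linear map that sends a word $Z_{j_1}\cdots Z_{j_r}$ of degree at most $N$ to $X_{j_1}\cdots X_{j_r}$. By the same count of degrees,

$$\Phi(S)\Phi(S')F-\Phi(SS')F\in\mathcal F_{N+1}\qquad(S,S'\in\mathcal A).\tag{5.13}$$

The resulting estimates are uniform when $F$, $S$ and $S'$ range over bounded subsets of fixed finite-dimensional spaces, as they will below.

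(iv) *A nearly conserved quantity.* By the Jacobi identity, a commutator of operators of the form $\{\cdot,F\}$ has this form again. Since $Y$ in (4.1) is a Lie polynomial,

$$\Phi(Y)=\{\cdot,\mathcal K\}\qquad\text{for some }\mathcal K\in T_0\mathcal H_0+\mathcal F_1,$$

where $T_0>0$ is the $Z_0$-coefficient of $Y$. As $\{\mathcal K,\mathcal K\}=0$, (5.13) gives $\Phi(\exp Y)\mathcal K-\mathcal K\in\mathcal F_{N+1}$.

Put $W_0=1$ and $\mathcal K_i=\Phi(W_i^{-1})\mathcal K$. The elements $W_i^{-1}$ are bounded and have constant term $1$. Hence

$$\mathcal K_i=\tfrac12T_0\ln Q_k+O(1)\quad\text{on any high step }k.\tag{5.14}$$

By (4.1), the $i$th period has the signature $S=W_{i-1}^{-1}\exp(Y)W_i$. If its steps are high, then (5.12) and (5.13) give

$$\mathcal K_i(z(t_+))=\big(\Phi(W_{i-1}^{-1}\exp Y)\mathcal K\big)(z(t_-))+O(\mathcal E)=\mathcal K_{i-1}(z(t_-))+O(\mathcal E).\tag{5.15}$$

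A cycle has at most $m$ periods, and $mQ_*^{-(N+1)/2}\le1$. So the errors in (5.15) sum to $O(1)$.

Let step $k$ be high, and let $k_0<k$ be the last earlier step that is not high. It exists because $Q_1\le L$. If no period begins in $(k_0,k]$, then $k-k_0\le C_0$, and (5.9) gives $Q_k\le CQ_*$. Otherwise let $k_1$ and $k_2$ be the first and last beginnings of periods in $(k_0,k]$. Then (5.9) gives $Q_{k_1}\le CQ_*$ and $Q_k\le CQ_{k_2}$, while (5.14) and (5.15) give $Q_{k_2}\le CQ_{k_1}$. □

*Proof of Theorem 6.* Assume (5.1), and consider the sweep of Lemma 7.

First, no cycle of this sweep has $m$ steps. Otherwise the Cauchy–Schwarz inequality, Lemma 9, (2.5), (5.2), (5.3) and (5.6) would give

$$m^2\le\sum_{k\le m}\|g_k\|^2\sum_{k\le m}\|g_k\|^{-2}\le Cm^{\frac2{N+1}}\Big(\sum_{k\le m}a_k\Big)B_m\le Cm^{\frac2{N+1}}s^{-1/2}.$$

This says that $m\le C(\Lambda^J/\varepsilon)^{(N+1)/(4N)}$, which contradicts the choice of $m$ for small $\varepsilon$.

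So every cycle ends because (2.2) fails. If a cycle of stage $j$ has $p$ steps, its rejected direction satisfies $\|u_{p+1}\|>1/(\bar hs_j)$. By (2.5),

$$B_{p+1}\ge\frac1{Cs_j^2},\qquad\frac{\|u_{p+1}\|}{B_{p+1}}\le Cs_j.\tag{5.16}$$

Taking $j=0$ and using Lemma 8, we find $\rho\le Cs$. Thus $\|\Pi g_k\|\le Cs$ throughout the sweep.

Second, $f$ is nearly convex on the iterates of the sweep. For any two of them, $x$ and $y$,

$$\|A_-(y-x)\|\le\|\Pi(g(y)-g(x))\|+MR^2\le Cs.$$

The Hessian on the segment from $x$ to $y$ differs from $A$ by at most $MR$. Taylor's formula therefore gives

$$f(y)\ge f(x)+g(x)^T(y-x)-Cs\|y-x\|.\tag{5.17}$$

Take a cycle of stage $j$ with points $x_1,\dots,x_{p+1}$, and let it lower $f$ by $D$. By (5.2), $\sum_{k\le p}a_k\le CD$ and $s\|x_{p+1}-x_k\|\le CD$. Exchanging the order of summation, we also have

$$\sum_{k\le p+1}b_kg_k^T(x_{p+1}-x_k)=-\sum_{k\le p}a_k\|u_k\|^2\ge-CDB_{p+1}.$$

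Average (5.17) over $x=x_k$ with the weights $b_k/B_{p+1}$, and use (5.16) and $f(x_k)\ge f(x_{p+1})$. For every iterate $y$ of the sweep, this yields

$$f(x_{p+1})-f(y)\le CD+Cs_j\|y-x_{p+1}\|.\tag{5.18}$$

Third, we show by induction that the last cycle of stage $j$ lowers $f$ by at most $\Delta_j$. For $j=0$ this follows from (5.1). Suppose that it holds for some $j<J$, and let $D'$ be the total decrease in stage $j+1$. Apply (5.18) to the last cycle of stage $j$, with $y$ the endpoint of stage $j+1$. By (5.2), $\|y-x_{p+1}\|\le D'/(\delta s_{j+1})$. Hence

$$D'\le C\Delta_j+CD'/\Lambda,$$

so $D'\le C\Delta_j$ for small $\varepsilon$. If the claim failed for $j+1$, that stage would have $K$ cycles, each lowering $f$ by more than $\Delta_{j+1}$. Then $D'>K\Delta_{j+1}\ge\Lambda\Delta_j$, which is impossible for small $\varepsilon$.

So some cycle lowers $f$ by at most $\Delta_J=\varepsilon^{5/2}$. By Lemma 2, its first step alone lowers $f$ by at least $\delta(1-\sigma)\varepsilon^2/L$. For small $\varepsilon$ this is a contradiction, and (5.1) is false.

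Every $P$ consecutive completed sweeps therefore lower $f$ by more than $\nu s^{3/2}$. The number of iterations is at most

$$\Big(1+\frac{f(x_1)-f_{\rm low}}{\nu s^{3/2}}\Big)P(J+1)Km\le\frac C\nu\big(1+f(x_1)-f_{\rm low}\big)\Lambda^{2+3J/2}\,\varepsilon^{-\frac74-\frac1{4N}-\frac2J}.$$

Since $C\nu^{-1}\Lambda^{2+3J/2}\le\varepsilon^{-1/J}$ for small $\varepsilon$, the theorem follows. □

**Corollary.** *Fix $0<\delta<\sigma<1$ and $\eta>0$, and suppose that Assumption* (H) *holds.*

(a) *There are $N$, $J$ and a weight rule, depending only on $\delta,\sigma,\eta$, for which the WDY method stops after $O(\varepsilon^{-7/4-\eta})$ iterations under every Wolfe line search. Each nonzero parameter satisfies $|\beta_k/\beta_k^{DY}-1|\le\eta$.*

(b) *Let $\omega=\sigma<1/3$, $N=2$ and $J\ge3/\eta$. Then the WDY method with the parameter* (4.2) *stops after $O(\varepsilon^{-15/8-\eta})$ iterations under every strong Wolfe line search.*

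*Proof.* For (a), choose $\omega\in(\max\{\sigma,1-2\delta\},1)$, and choose $N$ and $J$ with $1/(4N)+3/J\le\eta$. Apply Lemma 5 and Theorem 6. The ratio

$$\frac{\beta_{k+1}}{\beta_{k+1}^{DY}}=\frac{1-l_k}{h_{k+1}/h_k-l_k}$$

tends to $1$ as $\theta\to1$, uniformly for $|l_k|\le\omega$. So it suffices to take $\theta$ close to $1$. For (b), apply Lemma 4 and Theorem 6. □

## 6. Worst-case examples

This section gives two examples against which the bounds can be measured. The first applies to all conjugate gradient methods.

**Theorem 10.** *There are absolute constants $L$, $M$ and $c_0>0$ with the following property. For each small $\varepsilon$ there are a dimension $n$ and a function satisfying* (H), *with $f(0)-f_{\rm low}\le73$, on which every iteration* (1.2)–(1.3) *from $x_1=0$ has $\|g_k\|>\varepsilon$ for all $k\le c_0\varepsilon^{-7/4}$. Here $\alpha_k$ and $\beta_k$ are arbitrary.*

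*Proof.* Choose a smooth function $\psi:\mathbb R\to[0,12]$ with $\psi(0)=0$, $\psi=12$ on $(-\infty,-1]\cup[1,4]$, and $\psi=0$ on $[5,\infty)$. Put $\Psi(t)=\int_0^t\psi$, so that $\Psi\le60$.

Let $q=\lfloor(2\varepsilon)^{-1/4}\rfloor$, $T=q^6$ and $n=qT$. For $z\in\mathbb R^n$ put $z_0=5$ and $v_j=z_{jq}$. Let $\xi_i=z_i/\sqrt q$ if $q$ divides $i$, and $\xi_i=z_i$ otherwise. Define

$$F(z)=\frac12\sum_{i=1}^n(\xi_i-\xi_{i-1})^2-\frac1{q^2}\sum_{j=1}^T\Psi(v_j),\qquad f(x)=q^{-4}F(q^2x).$$

Then (H) holds with absolute constants, and $f(0)-\inf f\le73$. Since $\psi(0)=0$, induction shows that $x_k$ vanishes outside its first $k-1$ coordinates. So for $k\le q(T-1)$, the point $z=q^2x_k$ has $v_{T-1}=v_T=0$.

At such a point, we claim that one of the numbers

$$G_j=2v_j-v_{j-1}-v_{j+1}-\psi(v_j),\qquad1\le j<T,$$

has modulus greater than $1$. Otherwise

$$v_{j-1}-v_j\le v_j-v_{j+1}-\psi(v_j)+1\qquad(1\le j<T).\tag{6.1}$$

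Let $i\le T-2$ be the largest index with $|v_i|\ge1$. Taking $j=i+1$ gives $v_i\le4$. So $i\ge1$, $\psi(v_i)=12$ and $v_i-v_{i+1}\le5$. Taking $j=i$ gives $v_{i-1}\le v_i-6\le-2$. By (6.1), the values keep decreasing as the index decreases. This contradicts $v_0=5$.

Consider the direction in $z$ that changes each $\xi_i$ at the rate $q^{-1/2}\max\{0,\,1-|i-jq|/q\}$. Its norm is less than $2$, and the derivative of $F$ along it is $G_j/q^2$. Hence $\|\nabla F\|>1/(2q^2)$, and $\|g_k\|>1/(2q^4)\ge\varepsilon$ for $k\le q(q^6-1)$. □

The second example uses the constants of the experiments in [19].

**Theorem 11.** *Let $\delta=0.01$, $\sigma=0.1$, $\mu=10^{-6}$ and $0<\varepsilon\le0.03$. There is a convex quadratic on $\mathbb R^2$, with $L=1$ and $f(x_1)-f_{\rm low}\le3$, on which the CDY method with suitable strong Wolfe steps has $\|g_k\|>\varepsilon$ for all $k\le\varepsilon^{-2}/6$.*

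*Proof.* Let $f(x)=\frac12x^T\operatorname{diag}(\lambda,1)x$ with $\lambda=\varepsilon^2$. Put $t=1.05$, and choose $x_1$ so that $g_1=2\varepsilon(1,t)$. We maintain the form

$$g_k=\gamma_k(1,\pm t),\qquad d_k=-\gamma_k\big(1+\xi,\ \pm t(1+\zeta)\big),\qquad|\xi|,|\zeta|\le10^{-3}.$$

Take $\alpha_k=2/(1+\zeta+\lambda(1+\xi))$. Then $g_{k+1}=\varrho\gamma_k(1,\mp t)$, where $\varrho=1-\alpha_k\lambda(1+\xi)\in[1-3\lambda,1]$, and

$$l_k=\varrho\,\frac{1+\xi-t^2(1+\zeta)}{1+\xi+t^2(1+\zeta)}\in[-0.05,-0.04].$$

On a quadratic, (1.4) means $(1+l_k)/2\ge\delta$, so this is a strong Wolfe step. By (1.6),

$$0<\beta_{k+1}\le\frac\mu{0.04\cdot0.999}<3\cdot10^{-5}.$$

The new $\xi$ and $\zeta$ have modulus at most $1.001\,\beta_{k+1}/\varrho<10^{-3}$, so the form is preserved. Therefore

$$\|g_k\|>\gamma_k\ge2\varepsilon\big(1-3\lambda(k-1)\big)\ge\varepsilon\qquad\text{for }k\le\varepsilon^{-2}/6.\qquad\square$$

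These comparisons concern the worst case as $\varepsilon\to0$. We have not estimated the constants of Lemma 5, and we make no claim about numerical performance at ordinary tolerances.
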